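# A MULTI-PARAMETER DOUBLE-STEP SPLITTING ITERATION METHOD WITH A UNIFORM CONVERGENCE FACTOR FOR BANDED COMPLEX SYMMETRIC LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-parameter double-step splitting (DDSS) method for $(W+\mathrm iT)x=b$ multiplies all equations by one number $1-\mathrm i\omega$, which produces the real matrix $W+\omega T$. We ask what is gained if every pivot of $T$ has its own $\omega$. Let $W$ and $T$ be real symmetric matrices of half-bandwidth $p$, with $T$ positive definite. We prove that, for suitable parameters, a double-step iteration converges with a factor $\varrho_p<1$ that depends only on $p$. Its half-steps use one real symmetric, generally indefinite, matrix of the same bandwidth. With scalar parameters no such factor exists, even for $p=1$.

The proof rests on a gap theorem: every real symmetric matrix of half-bandwidth $p$ has a real diagonal perturbation of norm at most $\varepsilon$ that leaves no eigenvalue in $(-\gamma_p\varepsilon,\gamma_p\varepsilon)$, where $\gamma_p>0$ depends only on $p$. This fails for Hermitian pentadiagonal matrices, and necessarily $\gamma_p\le5p^{-1/6}$. We do not obtain practical values of $\gamma_p$ or $\varrho_p$.

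*Keywords:* DDSS iteration method; indefinite matrix; band matrix; diagonal perturbation; spectral gap

*MSC 2020:* 65F10, 65F08, 15A18, 47B36

## 1. Introduction

We study the linear equations

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W$ is real symmetric and $T$ is real symmetric positive definite (SPD). We assume nothing about the sign or the norm of $W$. In damped wave and vibration problems at high frequency, $W$ is indefinite and much larger than $T$.

When $W$ is positive semi-definite, (1.1) can be reduced efficiently to real systems of order $n$. Examples are the method of Axelsson and Kucherov [2], the PMHSS method [5] and the double-step scale splitting method [15]. Li, Cui, Huang and Xie [9] first multiply (1.1) by $1-\mathrm i\omega$, a device related to Bai's quasi-HSS method [4]. This gives

$$(H_\omega+\mathrm iT)x=\mathrm i\omega Wx+(1-\mathrm i\omega)b,\qquad H_\omega=W+\omega T,\tag{1.2}$$

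and leads to the following scheme.

**The DDSS iteration method** [9]**:** With $\widehat b^{(k)}=\mathrm i\omega Wx^{(k)}+(1-\mathrm i\omega)b$, solve

$$\begin{cases}(\alpha H_\omega+T)x^{(k+1/2)}=\mathrm i(H_\omega-\alpha T)x^{(k)}+(\alpha-\mathrm i)\widehat b^{(k)},\\(\alpha T+H_\omega)x^{(k+1)}=\mathrm i(\alpha H_\omega-T)x^{(k+1/2)}+(1-\mathrm i\alpha)\widehat b^{(k)},\end{cases}$$

where $\alpha>0$ and $\omega\ge0$.

The theory in [9] assumes that $W$ is positive semi-definite. Yet the method performs best on the second example there, in which $W$ is negative definite and $\omega$ moves the spectrum of $T^{-1}W$ to a favourable position. A scalar shift cannot do this when the spectrum fills a long interval. Several methods treat indefinite $W$, see [3], [10] and their references, but the convergence estimates known to us depend on the spectra of $W$ and $T$.

This suggests a question. *If $\omega$ in (1.2) is replaced by a diagonal matrix, can the convergence factor be made independent of $W$ and $T$?* We show that it can for every fixed bandwidth (Theorem 3.3), whereas scalar parameters fail already for tridiagonal matrices (Example 4.1).

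The main task is to open a spectral gap by a diagonal perturbation. Independent uniform random entries of size $\varepsilon$ give a gap of order $\varepsilon/n$, by Wegner's estimate [14]. The permuted Lagrangian graph bases of Mehrmann and Poloni [11] have bounded entries, which likewise gives norm bounds of order $n$. For tridiagonal matrices, Zhu and Nie [16] separate all eigenvalues from one another, by an amount that necessarily decreases with $n$. A weak periodic potential opens a gap in a homogeneous chain, as in Peierls' classical argument [12]. Avila, Bochi and Damanik [1] proved a qualitative gap-opening theorem for a class of ergodic tridiagonal Schrödinger operators.

Theorem 3.2 gives a gap that is linear in $\varepsilon$ and independent of the order and the entries of the matrix, for every fixed bandwidth. We know of no earlier bound of this kind. The result concerns the reach of real splittings. It is not proposed as a competitor to banded elimination, and it does not give mesh independence on two-dimensional grids, whose bandwidth grows.

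Section 2 derives the method, Section 3 proves the gap theorem and the convergence theorem, and Section 4 analyses three examples that show their limits. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm. A matrix $X$ has half-bandwidth $p$ if $X_{jk}=0$ for $|j-k|>p$. An interval is a set of consecutive indices. We write $X_{J',J}$ for the submatrix with rows in $J'$ and columns in $J$, and $X_J=X_{J,J}$.

## 2. The MDSS iteration method

Let $T=QQ^\top$ be the Cholesky factorization, and let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ be real. Put

$$H_\Omega=W+Q\Omega Q^\top,\qquad M_\Omega=Q(I-\mathrm i\Omega)Q^{-1}.$$

If $W$ and $T$ have half-bandwidth $p$, so do $Q$ and $H_\Omega$. Multiplication of (1.1) by $M_\Omega$ gives

$$(H_\Omega+\mathrm iT)x=\mathrm iQ\Omega Q^{-1}Wx+M_\Omega b,$$

which is (1.2) when $\Omega=\omega I$. We keep only $H_\Omega$ on the left, take two steps and relax. This defines the multi-parameter double-step splitting (MDSS) method.

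**The MDSS iteration method:** Let $H_\Omega$ be nonsingular and $\nu>0$. Starting from any $x^{(0)}\in\mathbb C^n$, compute

$$\begin{cases}x^{(k+1/2)}=x^{(k)}+H_\Omega^{-1}M_\Omega(b-Ax^{(k)}),\\x^{(k+1)}=(1-\nu)x^{(k)}+\nu\big(x^{(k+1/2)}+H_\Omega^{-1}M_\Omega(b-Ax^{(k+1/2)})\big).\end{cases}\tag{2.1}$$

For $\Omega=I$ and $\nu=1$, this is the DDSS method with $\alpha=1$ and $\omega=0$.

Let $\widehat W=Q^{-1}WQ^{-\top}$. Since $\widehat W+\mathrm iI=(\widehat W+\Omega)+\mathrm i(I+\mathrm i\Omega)$, we have

$$Q^{-1}(AH_\Omega^{-1}M_\Omega)Q=I+\mathrm i\Sigma,\qquad\Sigma=(I+\mathrm i\Omega)(\widehat W+\Omega)^{-1}(I-\mathrm i\Omega)-\Omega.\tag{2.2}$$

The matrix $\Sigma$ is Hermitian, although $\Omega$ and $\widehat W$ need not commute. The scaled residuals $r^{(k)}=Q^{-1}(b-Ax^{(k)})$ satisfy

$$r^{(k+1)}=\big(I-\nu(I+\Sigma^2)\big)r^{(k)}.\tag{2.3}$$

We therefore need a bounded $\Omega$ for which $(\widehat W+\Omega)^{-1}$ is bounded.

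## 3. Convergence property

Until Theorem 3.3, all matrices are real. The *cut rank* of a symmetric matrix $G$ at $c$ is the rank of its submatrix with rows $\le c$ and columns $>c$. If $P_c$ is the projector onto the first $c$ coordinates, then

$$\operatorname{rank}(P_cG-GP_c)=2\cdot(\text{cut rank of }G\text{ at }c).\tag{3.1}$$

We work with inverses. When $I+ZX$ is nonsingular, put $X[Z]=X(I+ZX)^{-1}$. This equals $(X^{-1}+Z)^{-1}$ if $X$ is nonsingular, and it is symmetric if $X$ and $Z$ are. Direct multiplication gives

$$I+(Z+Z')X=(I+Z'X[Z])(I+ZX),\qquad X[Z+Z']=X[Z][Z'],\tag{3.2}$$

$$X[Z]-Y[Z]=(I+XZ)^{-1}(X-Y)(I+ZY)^{-1},\tag{3.3}$$

$$(BXB^\top)[Z]=B\,X[B^\top ZB]\,B^\top.\tag{3.4}$$

In (3.4), $B$ may be rectangular, and each side is defined if the other is.

A class of symmetric matrices, of any orders, is *shiftable* if there is $C\ge1$ such that every member $G$ has a diagonal $\Omega$ with $\|\Omega\|\le C$ and $\|G[\Omega]\|\le C$. The last condition, including the existence of $G[\Omega]$, is equivalent to

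$$\|Gf\|\le C\|f+\Omega Gf\|\quad\text{for all }f.\tag{3.5}$$

By compactness, the property passes to limits of members of a fixed order.

We use three classes of symmetric matrices, each closed under multiplication by positive scalars.

- $\mathcal S_q$: after a symmetric permutation, $G=L+R$ with $L$ strictly lower triangular and $\operatorname{rank}R\le q$.
- $\mathcal B_{q,m}$: the indices can be divided into intervals, called blocks, of length at most $m$, with cut rank at most $q$ at every block boundary.
- $\mathcal R_{q,m}$: the same, except that the blocks have any length and every block row has rank at most $m$.

Shiftability will be passed along the chain $\mathcal S_{p-1}\Rightarrow\mathcal B_{p-1,m}\Rightarrow\mathcal R_{p-1,m}\Rightarrow\mathcal S_p$.

**Lemma 3.1.** *Let $\mathcal F$ be shiftable and closed under multiplication by positive scalars, and let $h>0$. Then the class of symmetric matrices $G+E$ with $G\in\mathcal F$ and $\|E\|\le h$ is shiftable.*

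*Proof.* Applying the hypothesis to $\varepsilon G$ gives, for every $\varepsilon>0$, a diagonal $\Omega$ with

$$\|\Omega\|\le C\varepsilon,\qquad\|G[\Omega]\|\le C/\varepsilon.\tag{3.6}$$

The matrix $Y=(I+\Omega G)^{-1}=I-\Omega\,G[\Omega]$ has norm at most $1+C^2$. Take $\varepsilon=1/(2hC(1+C^2))$, so that $\|\Omega EY\|\le1/2$. Then

$$(G+E)[\Omega]=(G[\Omega]+EY)(I+\Omega EY)^{-1}$$

is bounded in terms of $C$ and $h$. □

The next proof uses the diagonal scaling of Fiedler and Pták [7]. Related quantitative bounds on cycle products are due to Rump [13].

**Lemma 3.2.** *For every $m$ there is $h_m>0$ with the following property. If $X$ has order at most $m$ and all its principal minors have modulus at most $2$, then after a symmetric permutation $|X_{jk}|\le h_m$ for all $j\le k$.*

*Proof.* Let $\mu(X)$ be the largest geometric mean of the moduli of the entries along a directed cycle, loops included. We claim that $\mu$ is bounded. Otherwise $\mu\to\infty$ along a sequence of such matrices of one order.

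Let $t_j\ge1$ be the largest product of the weights $|X_{kl}|/\mu$ along a walk from $j$, the empty walk included. It is finite, and $|X_{jk}|t_k/\mu\le t_j$. Hence the matrix $(X_{jk}t_k/(\mu t_j))$ has entries of modulus at most $1$ and a cycle whose product has modulus $1$. Its principal minors tend to zero.

A limit of these matrices has a cycle in its digraph, and all its principal minors vanish. But the vertices of a shortest cycle span no other arc, so the corresponding minor is nonzero. This proves that $\mu\le h_m$ for some $h_m$.

The arcs $(j,k)$ with $|X_{jk}|>h_m$ therefore form an acyclic digraph. Order its vertices so that $j>k$ on every arc. □

**Lemma 3.3.** *If $\mathcal S_q$ is shiftable, so is $\mathcal B_{q,m}$ for every $m$.*

*Proof.* We first recall the quasiseparable representation [6]. Let $Y_k$ have $q$ rows that span the row space of the upper off-diagonal submatrix at the boundary after block $k$. Then $Y_{k-1}=(V_k,\ F_kY_k)$ for some $V_k$ and some $q\times q$ matrix $F_k$. It follows that the blocks of $G$ have the form

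$$G_{kl}=U_kF_{k+1}\cdots F_{l-1}V_l\qquad(k<l).$$

Since (3.5) passes to limits, we may assume that all $F_k$ are nonsingular. Then $G_{kl}$ is the product of $U_k(F_2\cdots F_k)^{-1}$ and $F_2\cdots F_{l-1}V_l$. Thus $G=L+R$, with $L$ block lower triangular and $\operatorname{rank}R\le q$.

We choose $\Omega$ by the maximal-volume principle (cf. [8], [11]). Put $\Delta_k(\Omega_k)=\det(I+\Omega_kL_{kk})$. Take a diagonal $\Omega=\bigoplus\Omega_k$ with entries in $[-1,1]$ such that each $|\Delta_k(\Omega_k)|$ exceeds half of its maximum over that cube. A small change of $\Omega$ also ensures $\det(I+\Omega G)\ne0$.

Let $X_k=L_{kk}[\Omega_k]$. By (3.2), for diagonal $Z$,

$$\det(I+ZX_k)=\Delta_k(\Omega_k+Z)/\Delta_k(\Omega_k).$$

This polynomial is affine in each $z_j$, and its coefficient of $\prod_{j\in S}z_j$ is the principal minor of $X_k$ on $S$. That coefficient is a signed average of the values at the points where $\omega_j+z_j=\pm1$ for $j\in S$ and $z_j=0$ otherwise. Its modulus is therefore at most $2$.

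Permute the indices within each block according to Lemma 3.2. Let $E$ be the symmetric matrix that agrees with $L[\Omega]$ on and above the diagonal. Since $L[\Omega]$ is block lower triangular with diagonal blocks $X_k$, the matrix $E$ is block diagonal and $\|E\|\le mh_m$. By (3.3), $G[\Omega]-L[\Omega]$ has rank at most $q$. Hence $G[\Omega]-E\in\mathcal S_q$. Lemma 3.1 and (3.2) finish the proof. □

**Lemma 3.4.** *If $\mathcal B_{q,m}$ is shiftable, so is $\mathcal R_{q,m}$.*

*Proof.* Let $C$ be the constant of $\mathcal B_{q,m}$. Put $h=(2m)^m$ and $d=1/(8mh^2C^2)$. Write $G=\Phi G_0\Phi^\top$, where $\Phi=\bigoplus\Phi_k$ and the $m_k\le m$ columns of $\Phi_k$ are an orthonormal basis of the column space of block row $k$.

Fix a block with $m_k>0$, and let $\phi_j^\top$ be the nonzero rows of $\Phi_k$. Divide their indices into at most $N=N(m,d)$ clusters, within each of which the directions $\phi_j/\|\phi_j\|$ differ by at most $d$. For a cluster $S$, let $w_S$ be one of its directions and let $\mu_S=\sum_{j\in S}\|\phi_j\|^2$. Then

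$$\Big\|\mu_S^{-1}\sum_{j\in S}\phi_j\phi_j^\top-w_Sw_S^\top\Big\|\le2d.\tag{3.7}$$

Retain the clusters with $\mu_S\ge1/(4N)$. Since $\sum\phi_j\phi_j^\top=I$ and $\sum\mu_S\le m$, the retained clusters satisfy

$$\sum\mu_Sw_Sw_S^\top\succeq(1-\tfrac14-2dm)I\succeq\tfrac12I.$$

So every unit vector $z$ satisfies $(w_S^\top z)^2\ge1/(2m)$ for some retained $S$. Select $m_k$ clusters successively, each time taking $z$ orthogonal to the directions already selected. These directions are the columns of a matrix $B_k$ with $|\det B_k|\ge(2m)^{-m/2}$ and $\|B_k\|\le\sqrt m$. Hence $\|B_k^{-1}\|\le h$.

Let $B=\bigoplus B_k$. Then $B^\top G_0B\in\mathcal B_{q,m}$. By the hypothesis and (3.4), there is a diagonal $Z=\operatorname{diag}(z_S)$ with $\|Z\|\le C$ and $\|G_0[BZB^\top]\|\le h^2C$.

Set $\omega_j=z_S/\mu_S$ on each selected cluster $S$, and $\omega_j=0$ elsewhere. Then $\|\Omega\|\le4NC$, and (3.7) gives

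$$\|\Phi^\top\Omega\Phi-BZB^\top\|\le2dmC\le1/(2h^2C).$$

By (3.2) and (3.4), $\|G[\Omega]\|\le2h^2C$. □

The last lemma builds barriers along the index set. At each barrier we shall be able to lower the cut rank.

**Lemma 3.5.** *Let $p\ge1$ and $\Lambda\ge1$. There is $C_0=C_0(p,\Lambda)$ with the following property. For every strictly lower triangular $L$ with $\operatorname{rank}(L-L^\top)\le2p$, there are a diagonal $\Omega$ with $\|\Omega\|\le C_0$ and a partition of the indices into intervals, called groups, such that:*

(a) *every group is divided into at most $4p+4$ intervals $J$, called pieces, with $\|L[\Omega]_J\|<2$;*

(b) *every group $J$, except possibly the last, satisfies $\|L[\Omega]_J\|>\Lambda$.*

*Proof.* From left to right, cut off shortest intervals $J$ with $\|L_J\|\ge1$. Separating the last index divides each of them into two pieces on which the norm is less than $1$. Collect these intervals into groups of $2p+1$. What remains forms the last group, with at most $4p+1$ pieces, and there we put $\Omega=0$.

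By triangularity, $L[\Omega]_J=L_J[\Omega_J]$ for every interval $J$. We may thus treat each full group separately, and we write $L$ for its submatrix. If $\|L\|>\Lambda$, take $\Omega=0$. Assume now that $\|L\|\le\Lambda$.

(1) Choose unit vectors $a_l,a_l'$ supported in the $l$th of the $2p+1$ intervals, with $a_l'^\top La_l\ge1$. The matrix $(a_k'^\top La_l)$ is lower triangular, with determinant at least $1$ and norm at most $\Lambda$. Hence the $(2p+1)$st singular value of $L$ is at least $\Lambda^{-2p}$. With $K=L-L^\top$ we have $L^\top L=L^2-KL$ and $\operatorname{rank}KL\le2p$. Therefore

$$\sum_j\|Le_j\|\,\|L^\top e_j\|\ge\|L^2\|\ge\Lambda^{-4p},\tag{3.8}$$

where the $e_j$ are the coordinate vectors.

(2) Write $K=\Phi K_0\Phi^\top$, where $\Phi$ has at most $2p$ orthonormal columns and $K_0$ is skew-symmetric with $\|K_0\|\le2\Lambda$. Let $\phi_j^\top$ be the rows of $\Phi$, and give the index $j$ the weight $\|\phi_j\|^2$. The total weight is at most $2p$, and indices of weight zero contribute nothing to (3.8). For the others, put

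$$w_j=\phi_j/\|\phi_j\|,\qquad y_j=Le_j/\|\phi_j\|,\qquad z_j=L^\top e_j/\|\phi_j\|.$$

The vectors $y_j$ and $-z_j$ are the parts of $\Phi K_0w_j$ after and before position $j$. Their norms are at most $2\Lambda$.

Call $j$ *good* if $\|y_j\|\|z_j\|\ge\kappa$, where $\kappa=\Lambda^{-4p}/(4p)$. By (3.8), the good indices have total weight at least $2p\kappa/(4\Lambda^2)$.

(3) Let $d>0$ be small. Divide the group into at most $4p/d^2+1$ intervals, each of which is a single index or has weight at most $d^2$. Divide the unit sphere into sets of diameter at most $d$. By the pigeonhole principle, one of these intervals, $J_0$, contains a set $S$ of good indices such that $\|w_j-w_k\|\le d$ on $S$ and the weight $\mu$ of $S$ is at least a positive constant $\mu_0(p,\Lambda,d)$.

Let $P$ be the coordinate projector onto $S$. Put

$$\theta=(2\Lambda+2)/\kappa,\qquad\Omega=(\theta/\mu)P.$$

Skew-symmetry gives $|w_j^\top K_0w_k|=|w_j^\top K_0(w_k-w_j)|\le2\Lambda d$ on $S$. Estimating by Frobenius norms,

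$$\|PLP\|\le2\Lambda d\mu,\qquad\|LP\|,\ \|PL\|\le2\Lambda\sqrt\mu.$$

For distinct $j,k\in S$, both $\|y_j-y_k\|$ and $\|z_j-z_k\|$ are at most $4\Lambda d$, because $J_0$ then has weight at most $d^2$. Also $LPL=\sum_{k\in S}\|\phi_k\|^2y_kz_k^\top$. Hence, for any fixed $j\in S$,

$$L[\Omega]=L-\frac\theta\mu LP\Big(I+\frac\theta\mu PLP\Big)^{-1}PL=L-\theta y_jz_j^\top+O(d),\tag{3.9}$$

where the constant in $O(d)$ depends only on $p$ and $\Lambda$.

It follows that $\|L[\Omega]\|\ge\theta\kappa-\Lambda-O(d)=\Lambda+2-O(d)$. If $J_0$ is a single index, then $L[\Omega]_{J_0}=0$. Otherwise $\|L_{J_0}\|\le2\Lambda d^2$ and the restriction of $y_j$ to $J_0$ has norm at most $2\Lambda d$, so $\|L[\Omega]_{J_0}\|=O(d)$ by (3.9).

Take as pieces $J_0$ and the parts of the old pieces outside $J_0$, on which $\Omega=0$. There are at most $4p+4$ of them. For a sufficiently small $d=d(p,\Lambda)$, both (a) and (b) hold, with $C_0=\theta/\mu_0$. □

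**Theorem 3.1.** *The classes $\mathcal S_p$, $\mathcal B_{p,m}$ and $\mathcal R_{p,m}$ are shiftable for all $p\ge0$ and $m\ge1$.*

*Proof.* By Lemmas 3.3 and 3.4, it suffices to treat $\mathcal S_p$. The class $\mathcal S_0$ contains only zero matrices. Let $p\ge1$ and assume that $\mathcal S_{p-1}$ is shiftable.

We fix the constants first. Put $\ell=4p+4$ and $m=2\ell(2p+1)$. By Lemmas 3.3, 3.4 and 3.1, the symmetric matrices within distance $8$ of $\mathcal R_{p-1,m}$ form a shiftable class. Let $C_1$ be its constant, and put

$$C_2=(C_1+1)^2,\qquad\beta=\frac1{2+2C_2(C_1+2)},\qquad\Lambda=(3+3/\beta)^\ell.$$

(1) *Choice of the cuts.* Let $G_*=L_*+R_*\in\mathcal S_p$. Then $L_*-L_*^\top=R_*^\top-R_*$ has rank at most $2p$. Let $\Omega_0$ be given by Lemma 3.5. Its inequalities (a) and (b) are strict, so after a small change we may assume that $G=G_*[\Omega_0]$ is defined and $\|\Omega_0\|\le C_0+1$. By (3.3), $G=L+R$ with $L=L_*[\Omega_0]$ strictly lower triangular and $\operatorname{rank}R\le p$.

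Consider a group other than the last, with pieces $J_1,\dots,J_r$. Put $n_k=1+\|L_{J_1\cup\dots\cup J_k}\|$. Suppose that $\|L_{J_{k+1},\,J_1\cup\dots\cup J_k}\|\le3n_k/\beta$ for every $k<r$. Then $n_1\le3$ and $n_{k+1}\le(3+3/\beta)n_k$, so $n_r\le\Lambda$. This contradicts (b).

The group therefore contains adjacent intervals $J<J'$, both unions of pieces, and unit vectors $a,a'$ supported in them, such that

$$\sigma:=a'^\top La\ge\beta^{-1}(1+\|L_J\|)(1+\|L_{J'}\|).\tag{3.10}$$

Call the last index $c$ of $J$ the *cut* of this group. The cuts divide all indices into blocks of at most $2\ell$ pieces.

(2) *A summation identity.* Write $R_{jk}=y_j^\top z_k$ with $y_j,z_k\in\mathbb R^p$. Put $v_j=(y_j,z_j)$, and equip $\mathbb R^{2p}$ with the skew form $\langle(y,z),(y',z')\rangle=z^\top y'-y^\top z'$. The symmetry of $G$ gives $L_{jk}=\langle v_j,v_k\rangle$ for $j>k$.

A pair $\zeta=(u,f)\in\mathbb R^n\times\mathbb R^n$ is a *trajectory* on $\{k+1,\dots,l\}$ if there are states $s_k,\dots,s_l\in\mathbb R^{2p}$ with

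$$s_j=s_{j-1}+f_jv_j,\qquad u_j=\langle v_j,s_j\rangle=\langle v_j,s_{j-1}\rangle\qquad(k<j\le l).$$

For an index set $S$ put $\{\zeta,\zeta'\}_S=\sum_{j\in S}(f_ju_j'-u_jf_j')$, and omit $S$ when it contains all indices. For two trajectories the sum telescopes:

$$\{\zeta,\zeta'\}_{\{k+1,\dots,l\}}=\langle s_l,s_l'\rangle-\langle s_k,s_k'\rangle.\tag{3.11}$$

Every element of $\mathcal L=\{(Gf,f):f\in\mathbb R^n\}$ is a trajectory on all indices, with

$$s_k=\Big(\sum_{j\le k}f_jy_j,\ -\sum_{j>k}f_jz_j\Big).$$

For two such elements, $\langle s_0,s_0'\rangle=0$ and $\{\zeta,\zeta'\}=0$.

(3) *A small change of $\mathcal L$.* At each cut $c$, define $\xi=(L_Ja,a)$ on $J$ and $\xi'=(L_{J'}^\top a',a')$ on $J'$, and extend both by zero. Then $\xi$ is a trajectory on $\{1,\dots,c\}$ from the state $0$ to $\eta=\sum a_jv_j$. Likewise, $\xi'$ is a trajectory on $\{c+1,\dots,n\}$ from $\eta'=-\sum a_j'v_j$ to $0$. We have $\langle\eta,\eta'\rangle=\sigma$. Put

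$$N_c\zeta=\sigma^{-1}\big(\{\xi',\zeta\}\xi+\{\xi,\zeta\}\xi'\big),\qquad\Theta=I-\sum_cN_c.$$

Each $N_c$ acts only on the coordinates of its own group. Since $\xi$ and $\xi'$ have disjoint supports, (3.10) gives $\|N_c\|\le\|\xi\|\|\xi'\|/\sigma\le\beta$. Thus $\|\Theta-I\|\le\beta$.

The expression $\{N_c\zeta,\zeta'\}$ is symmetric in $\zeta$ and $\zeta'$, and $\{N_c\zeta,N_c\zeta'\}=0$. Hence $\Theta$ preserves the form $\{\cdot,\cdot\}$ on every group.

Write $\Theta\mathcal L=\{(Uz,Fz):z\in\mathbb R^n\}$. This space has dimension $n$, and $U^\top F=F^\top U$. So $(F+\mathrm iU)^*(F+\mathrm iU)=F^\top F+U^\top U$ is nonsingular, and the polynomial $\det(F+tU)$ is not identically zero. Choose a real $t$ with $|t|\le1/4$ at which it does not vanish. Then $\widetilde G=U(F+tU)^{-1}$ is symmetric, and $\Theta\mathcal L$ consists of the pairs $(\widetilde u,\widetilde f)$ with

$$\widetilde u=\widetilde Gg,\qquad g=\widetilde f+t\widetilde u,\qquad g\in\mathbb R^n.$$

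(4) *The cut ranks drop.* Fix a cut $c$, and let $\zeta,\zeta'\in\mathcal L$. By (3.11), $\{\xi',\zeta\}=\langle s_c,\eta'\rangle$. On $\{1,\dots,c\}$, the pair $(I-N_c)\zeta$ is therefore a trajectory from $s_0$ to

$$\widetilde s=s_c-\sigma^{-1}\langle s_c,\eta'\rangle\eta,\qquad\text{and}\qquad\langle\widetilde s,\eta'\rangle=0.$$

Since $\Theta$ preserves the form on all earlier groups,

$$g^\top(P_c\widetilde G-\widetilde GP_c)g'=\{\Theta\zeta,\Theta\zeta'\}_{\{1,\dots,c\}}=\langle\widetilde s,\widetilde s'\rangle.$$

The state $\widetilde s$ depends linearly on $g$ and lies in a fixed space of dimension $2p-1$. A skew form on that space has rank at most $2p-2$. By (3.1), the cut rank of $\widetilde G$ at $c$ is at most $p-1$.

(5) *The blocks have nearly bounded rank.* Let $J=\{k+1,\dots,l\}$ be any piece. For $\zeta\in\mathcal L$, the vector $u_J-L_Jf_J=(\langle v_j,s_k\rangle)_{j\in J}$ lies in a fixed space of dimension at most $2p$. On $J$, the map $\Theta$ adds a multiple of at most one fixed pair. So $\widetilde u_J-L_J\widetilde f_J$ lies in a fixed space of dimension at most $2p+1$. Substituting $\widetilde f=g-t\widetilde u$, we find a space $\mathcal V_J$ with $\dim\mathcal V_J\le2p+1$ such that

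$$(\widetilde Gg)_J-(I+tL_J)^{-1}L_Jg_J\in\mathcal V_J\quad\text{for all }g.$$

Here $\|(I+tL_J)^{-1}L_J\|\le4$. Let $\Pi$ be the orthogonal projector onto $\bigoplus\mathcal V_J$. Then $\|(I-\Pi)\widetilde G\|\le4$, and so $\|\widetilde G-\Pi\widetilde G\Pi\|\le8$. By step (4) and the choice of $m$, we have $\Pi\widetilde G\Pi\in\mathcal R_{p-1,m}$.

(6) *Conclusion.* By the choice of $C_1$, there is a diagonal $\Omega_1$ with $\|\Omega_1\|\le C_1$ and $\|\widetilde G[\Omega_1]\|\le C_1$. Put $\Omega_2=\Omega_1+tI$, so that $\|\Omega_2\|\le C_1+1$. By (3.5), every $(\widetilde u,\widetilde f)\in\Theta\mathcal L$ satisfies

$$\|\widetilde u\|\le C_1\|\widetilde f+\Omega_2\widetilde u\|,\qquad\text{hence}\qquad\|(\widetilde u,\widetilde f)\|\le C_2\|\widetilde f+\Omega_2\widetilde u\|.$$

For $\zeta=(Gf,f)$ this gives

$$(1-\beta)\|\zeta\|\le\|\Theta\zeta\|\le C_2\|f+\Omega_2Gf\|+C_2(C_1+2)\beta\|\zeta\|.$$

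By the choice of $\beta$, we obtain $\|Gf\|\le\|\zeta\|\le2C_2\|f+\Omega_2Gf\|$. Therefore

$$\|G_*[\Omega_0+\Omega_2]\|\le2C_2,\qquad\|\Omega_0+\Omega_2\|\le C_0+C_1+2.$$

Both bounds depend only on $p$. □

**Theorem 3.2.** *For every $p\ge1$ there is $\gamma_p>0$ with the following property. Let $W$ be a real symmetric matrix all of whose cut ranks are at most $p$, for example a matrix of half-bandwidth $p$. For every $\varepsilon>0$ there is a real diagonal $\Omega$ such that*

$$\|\Omega\|\le\varepsilon,\qquad\|(W+\Omega)u\|\ge\gamma_p\varepsilon\|u\|\quad\text{for all }u.$$

*Proof.* By a limit argument with $W+tI$, we may assume that $W$ is nonsingular. The matrix $G=W^{-1}$ satisfies $P_cG-GP_c=-G(P_cW-WP_c)G$, so $G\in\mathcal B_{p,1}$ by (3.1). Let $C$ be the constant of this class, and apply (3.6) with $\varepsilon/C$ in place of $\varepsilon$. The claim follows with $\gamma_p=C^{-2}$. □

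**Corollary 3.1.** *Let $W$ be a bounded real symmetric operator on $\ell^2(\mathbb Z)$ of half-bandwidth $p$. For every $\lambda\in\mathbb R$ and $\varepsilon>0$, there is a real diagonal $\Omega$ with $\|\Omega\|\le\varepsilon$ such that the spectrum of $W+\Omega$ has distance at least $\gamma_p\varepsilon$ from $\lambda$.*

*Proof.* Apply Theorem 3.2 to growing finite sections of $W-\lambda I$, and take an entrywise convergent subsequence of the diagonals. The inequality passes to the limit for finitely supported $u$, and then holds for all $u$ by continuity. □

**Theorem 3.3.** *Let $W$ be real symmetric and $T$ be SPD, both of half-bandwidth $p$. Put $\tau=1+2/\gamma_p$. There is a real diagonal $\Omega$ with $\|\Omega\|\le1$, depending only on $W$ and $T$, such that $H_\Omega$ is nonsingular and:*

(a) *the eigenvalues of $AH_\Omega^{-1}M_\Omega$ lie on the segment $1+\mathrm i[-\tau,\tau]$;*

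(b) *for every $b$ and $x^{(0)}$, the MDSS method with $\nu=2/(2+\tau^2)$ satisfies*

$$\|r^{(k)}\|\le\varrho_p^{\,k}\|r^{(0)}\|,\qquad\varrho_p=\frac{\tau^2}{2+\tau^2}<1.$$

*Proof.* Partition $W$ and $Q$ into $2\times2$ blocks at any index. Then

$$\widehat W_{21}=Q_{22}^{-1}\big(W_{21}-Q_{21}Q_{11}^{-1}W_{11}\big)Q_{11}^{-\top}.$$

Only the first $p$ rows of $W_{21}$ and $Q_{21}$ can be nonzero, so all cut ranks of $\widehat W$ are at most $p$. Theorem 3.2 with $\varepsilon=1$ gives $\Omega$ with $\|(\widehat W+\Omega)^{-1}\|\le1/\gamma_p$. Hence $\|\Sigma\|\le\tau$, and (2.2) proves (a). The Hermitian matrix $I+\Sigma^2$ has its spectrum in $[1,1+\tau^2]$, so (2.3) proves (b). □

## 4. Test problems

The following problems are treated analytically. They show that scalar parameters do not suffice, that Theorem 3.2 does not extend to Hermitian matrices, and that $\gamma_p$ must depend on $p$.

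**Example 4.1** (scalar parameters). Let $T=I$ and $W_n=\sqrt n\operatorname{tridiag}(1,0,1)$, of order $n$. The eigenvalues $2\sqrt n\cos(j\pi/(n+1))$ become dense in $\mathbb R$. We can thus choose unit vectors $b_n$ whose spectral measures $\mu_n$ converge weakly to $\mathrm d\mu=\mathrm d\lambda/(\pi(1+\lambda^2))$.

Fix $k$. Let $x_n$ be obtained from $b_n$ by complex linear combinations and at most $k$ operations, each a product with $W_n$ or a solve with a nonsingular matrix $W_n+\omega I$, $\omega\in\mathbb R$. All parameters may depend on $W_n$ and $b_n$. This covers any fixed number of DDSS steps from $x^{(0)}=0$, with varying parameters or GMRES acceleration. We claim that

$$\liminf_{n\to\infty}\|b_n-(W_n+\mathrm iI)x_n\|\ge1.\tag{4.1}$$

The residual has the form $(a_n/q_n)(W_n)b_n$. Here $\deg a_n\le k+1$, the polynomial $q_n$ is a product of at most $k$ real linear factors, and $a_n(-\mathrm i)=q_n(-\mathrm i)$. Normalize each factor to have modulus $1$ at $-\mathrm i$.

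Suppose that $\int|a_n/q_n|^2\,\mathrm d\mu_n\le\delta<1$ along a subsequence. The $q_n$ have bounded coefficients, so $\int_{-1}^1|a_n|^2\,\mathrm d\mu_n$ is bounded. The moment matrices of $\mu_n$ on $[-1,1]$ have a positive definite limit, so the $a_n$ have bounded coefficients too. Pass to limits $a$ and $q$. Then $q$ has only real zeros, $|a(-\mathrm i)|=|q(-\mathrm i)|=1$, and $\int|a/q|^2\,\mathrm d\mu\le\delta$. Finiteness of this integral excludes real poles and growth at infinity. Thus $a/q$ is a constant of modulus $1$, a contradiction. This proves (4.1).

Now take $\Omega=\operatorname{diag}((-1)^j)$. It anticommutes with $W_n$, so $H_\Omega^2=W_n^2+I$ and $H_\Omega\Omega+\Omega H_\Omega=2I$. The matrix $\Sigma$ is unitarily similar to $2H_\Omega^{-1}-\Omega$, whose square is $I$. By (2.3), the MDSS method with $\nu=1/2$ solves the same equations exactly in one step, for every $n$.

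**Example 4.2** (Hermitian pentadiagonal matrices). Let $n\ge8$, let $F=\operatorname{tridiag}(-1,0,1)$ have order $2n$, and let $B=I_n\otimes(1,1)$. The Hermitian matrix

$$W_t=\begin{bmatrix}0&tB\\tB^\top&\mathrm it^2F\end{bmatrix}$$

becomes pentadiagonal when index $j$ of the first block is placed between indices $2j-1$ and $2j$ of the second. The solution of $Fx=e_{2k-1}+e_{2k}$ has $x_{2j}=1$ for $j\ge k$ and $x_{2j-1}=-1$ for $j\le k$, and its other entries vanish. Hence $S=BF^{-1}B^\top$ has the entries $\operatorname{sgn}(j-k)$.

Suppose that every $W_t$ has a real diagonal perturbation of norm at most $1$ that makes its smallest singular value at least $\gamma>0$. The Schur complement on the first block inherits this bound, since its inverse is a submatrix of the full inverse. Letting $t\to\infty$ along a subsequence, we obtain the same bound for $\Omega+\mathrm iS$, with some real diagonal $\Omega$ of norm at most $1$.

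The classical formula for a determinant that is constant above and constant below the diagonal gives

$$\det(\Omega+\lambda I+\mathrm iS)=\operatorname{Re}\prod_{j=1}^n(\omega_j+\lambda+\mathrm i).$$

For $|\lambda|\le1$, the argument of the product decreases at a rate of at least $n/5$. So the determinant vanishes at some $|\lambda|\le5\pi/(2n)$, and $\gamma<8/n$. Theorem 3.2 is therefore false for Hermitian matrices with $p=2$. Its proof breaks down in Lemma 3.3, where the diagonal of $L[\Omega]$ must be real to be absorbed into $E$.

**Example 4.3** (growing bandwidth). Let $r=8^d$ and $n=r^2$. Index the coordinates by $\mathbb F_r^2\cong\mathbb F_2^{6d}$, and let $\chi_a$ be the normalized real characters of this group. Put $\mathcal A=\{(x,x^3):x\in\mathbb F_r\}$. The sum of two distinct elements of $\mathcal A$ determines the unordered pair, because $x+y\neq0$ and $x^3+y^3$ determine $xy$.

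Let $W_t$ have the eigenvectors $\chi_a$. For $a\in\mathcal A$ its eigenvalues $\lambda_a$ are the numbers $-1+(2l-1)/r$, $1\le l\le r$, and all other eigenvalues equal $t$.

Let $p\ge n$. Apply Theorem 3.2 with $\varepsilon=1$ and let $t\to\infty$, using Schur complements as in Example 4.2. We obtain $\Omega$ with $\|\Omega\|\le1$ such that

$$\big(\lambda_a\delta_{aa'}+\widehat\omega(a+a')\big)_{a,a'\in\mathcal A},\qquad\widehat\omega(a+a')=\chi_a^\top\Omega\chi_{a'},$$

has smallest singular value at least $\gamma_p$. By Parseval's identity, the squares of its off-diagonal entries sum to at most $2$.

Average the squared column norms over the $k=r^{2/3}$ indices $a$ for which $\lambda_a$ is nearest to $-\widehat\omega(0)\in[-1,1]$. This gives

$$\gamma_p^2\le(2k/r)^2+2/k=6\cdot4^{-d}.$$

Taking the largest $d$ with $64^d\le p$, we conclude that $\gamma_p\le5p^{-1/6}$ for $p\ge64$. For smaller $p$ the same inequality follows from the trivial bound $\gamma_p\le1$.

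## 5. Conclusions

Replacing the parameter $\omega$ of the DDSS construction by a diagonal matrix changes what a real splitting can achieve. For real symmetric $W$ and SPD $T$ of fixed bandwidth, a suitable matrix $H_\Omega$ gives a convergence factor independent of the order, the entries and the inertia of $W$. No choice of scalar shifts does so. The reason is that a real symmetric band matrix can always be given a spectral gap proportional to the size of a diagonal perturbation, a property that Hermitian band matrices lack.

The constant produced by our induction is far too small for computation. The true decay of the best $\gamma_p$, and an inexpensive rule for choosing $\Omega$, remain open.
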